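# A LOGARITHMIC THRESHOLD FOR TEMPLATES IN GEOMETRIC DATA FITTING

Claude

*Autonomous unpublished manuscript*

A closed oriented surface $M_0\subset\mathbb R^n$ of positive genus is to be recovered from a probability density supported within distance $\epsilon$ of it. The fit is a map from a template $(M,g)$ that locally minimizes the expected squared distance plus $k$ times the harmonic energy. We show that the existence of a regular fit severely restricts the conformal class of $g$, whatever the value of $k$. The density is assumed to obey an upper bound, a lower bound near $M_0$, and a bound on its tangential derivatives. If the closed geodesics of $M_0$ in a nontrivial homotopy class are nondegenerate, a regular local minimum can carry into that class only annuli of modulus $O(\log(1/\epsilon))$. If the geodesic flow is Anosov, a template with a longer essential annulus admits no regular local minimum at all. The logarithm is optimal: every template with quasiconformal distortion at most $c\log(1/\epsilon)$ admits one, for a suitable $k$ and a suitable nearly radial density.

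## 1. Introduction

We study how much the choice of a template matters when a surface is fitted to noisy data. Let $M$ be a closed, connected, oriented surface of genus at least one, and let $F_0:M\to\mathbb R^n$ be a smooth embedding with image $M_0$. The data are described by a probability density $p$ on the closed $\epsilon$-neighborhood $\Omega$ of $M_0$. Given a metric $g$ on $M$, which we call the *template*, and a spring constant $k>0$, Martínez-Morales [15] proposed to look for local minima of

$$E[F]=E_d[F]+kE_h[F]=\frac12\int_\Omega \operatorname{dist}(x,F(M))^2p\,dx+\frac k2\int_M|dF|_g^2\,d\mathrm{vol}_g. \tag{1.1}$$

The second term is needed because the critical points of the first, which generalize the principal curves of [6], are saddle points [2, 15].

*Definition 1.1* (see [15]). A smooth embedding $F$ of $M$ into the interior of $\Omega$ is *regular* if each $x\in\Omega$ has a unique nearest point $F(\lambda(x))$ on $F(M)$, and $\lambda:\Omega\to M$ is a smooth disk bundle whose fibers meet $\partial\Omega$ transversally in their boundary spheres. A *regular local minimum* is a regular embedding that minimizes $E$ in a $C^2$ neighborhood.

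Let $\pi$ be the nearest-point projection onto $M_0$. Let $\Pi_z$ and $\Pi_z^\perp$ be the orthogonal projections onto the tangent and normal spaces of $M_0$ at $z$.

*Definition 1.2.* Fix $\Lambda\ge1$. The density $p=\epsilon^{2-n}\rho$ is *admissible* if $\rho\in C^\infty(\Omega)$ and

$$0\le\rho\le\Lambda,\qquad |\Pi_{\pi(x)}\nabla\rho(x)|\le\Lambda,\qquad \rho(x)\ge\Lambda^{-1}\ \text{ when }\operatorname{dist}(x,M_0)\le\epsilon/2 .$$

For large $\Lambda$, this includes the uniform density on $\Omega$ for all small $\epsilon$.

In [15] the first two variations of $E$ are computed, and a condition is given for a critical curve to be a local minimum. The existence of regular local minima is left open, and no restriction is placed on $g$. For surfaces only the conformal class of $g$ matters, but it has to be chosen without knowing that of $M_0$.

We measure a template in two ways. Let $Q(g)$ be the infimum of the maximal dilatations of diffeomorphisms $(M,g)\to M_0$ homotopic to $F_0$, so that $\frac12\log Q(g)$ is the Teichmüller distance. Let $a(g)$ be the supremum of the moduli of embedded annuli in $(M,g)$ with noncontractible core. For small $\epsilon$ and admissible densities we prove the following.

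(A) Suppose that some nontrivial simple homotopy class of $M_0$ contains only nondegenerate closed geodesics. Then there are templates with $Q(g)\le C\log(1/\epsilon)$ that admit no regular local minimum homotopic to $F_0$ in $\Omega$, for any $p$ and $k$. If the geodesic flow of $M_0$ is Anosov, *every* template with $a(g)>C\log(1/\epsilon)$ fails, in *every* homotopy class.

(B) On any $M_0$, every template with $Q(g)\le c\log(1/\epsilon)$ admits a regular local minimum homotopic to $F_0$, for some $k$ and some nearly radial $p$ depending on $g$.

(C) On any $M_0$, a regular local minimum homotopic to $F_0$ requires $Q(g)\le C\epsilon^{-1/2}$. Tori of revolution attain this order.

In the situation of (A), the noise must therefore be exponentially small in the distortion of the template. The reason is that the second variation limits the dilatation of $F$ to $O(1/\epsilon)$, while a long annulus is squeezed exponentially onto a closed geodesic.

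For harmonic maps into a fixed hyperbolic surface, such squeezing is known from work of Minsky [17] and Wolf [24]; see also [5]. This is the closest precedent for (A), but those estimates do not apply here. A critical embedding is harmonic only as a map onto its own image, which may be wrinkled at the scale $\epsilon$ and obeys no a priori curvature bound. Moreover, $M_0$ itself may have curvature of both signs. We replace the maximum principle by an estimate that bounds the distance to a geodesic by an area.

Later work on fitting includes the linear stability of length-penalized curves [11] and the existence of minimizers for other Sobolev penalties [13, 16]. In [16] the template metric is arbitrary, but the penalty has second order and the minimizer need not be regular in the above sense. We know of no earlier bound relating the template to the noise.

Section 2 describes regular embeddings in a thin tube. Section 3 contains the necessary conditions in (A) and (C), and Section 4 the constructions that match them. Section 5 lists what remains open.

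*Notation 1.3.* Positive constants $c,C$ depend only on $M_0$ and $\Lambda$, on the class $\Gamma$ from Theorem 3.3 onward in Section 3, and on the profile $\rho_0$ in Section 4. We always take $\epsilon$ smaller than such a constant. The second fundamental form, shape operator and Gauss curvature of $M_0$ are $B$, $S^0$ and $R_0$. The least length of a loop in a free homotopy class $\Gamma$ of $M_0$ is $\ell_0(\Gamma)$.

## 2. Regular embeddings in a thin tube

In this section $F$ is any regular embedding. We recall the variational formulas, and then show that $F(M)$ is a graph of bounded slope over $M_0$.

**2.1. Variational formulas.** Let $h$ be the metric induced by $F$, let $N_y$ be the normal space at $F(y)$, and let $S_v$ be the shape operator. For $x\in\Omega$ write $v=x-F(\lambda(x))$. Functions on $M$ are regarded as functions on $\Omega$ through $\lambda$.

We use the following facts from [15, Sections 2 and 3]. The fiber $\lambda^{-1}(y)$ is $F(y)+D_y$, where $D_y$ is the component containing $0$ of $\{v\in N_y:F(y)+v\in\Omega\}$. The operator $I-S_v$ is positive definite on $D_y$, and $dx=\det(I-S_v)\,dv\,d\mathrm{vol}_h$. For smooth $V:M\to\mathbb R^n$, at $t=0$,

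$$\frac d{dt}E[F+tV]=k\int_M\langle dF,dV\rangle_g\,d\mathrm{vol}_g-\int_\Omega\langle v,V\rangle p\,dx, \tag{2.1}$$

$$\frac{d^2}{dt^2}E[F+tV]=k\int_M|dV|_g^2\,d\mathrm{vol}_g+\int_\Omega\big(|V|^2-\langle W,(I-S_v)^{-1}W\rangle\big)p\,dx. \tag{2.2}$$

Here $W$ is the tangential part of $V$ minus the $h$-dual of the one-form $\langle dV,v\rangle$. Since the variation is linear in $t$, formula (2.2) holds also when $F$ is not critical [15, (3.77)].

Differentiating $\langle v,dF\rangle=0$ in $x$ shows that $d\lambda$ has operator norm $\|(I-S_v)^{-1}\|$ with respect to $h$.

**2.2. The normal disks.** Put $u=\pi\circ F:M\to M_0$.

LEMMA 2.1. *The map $u$ is a diffeomorphism, and $\frac15|dF(X)|\le|du(X)|\le2|dF(X)|$ for all $X\in TM$. Each $D_y$ is convex, lies in $\{|v|\le2\epsilon\}$, and contains a ball of radius $\epsilon/4$ on which $\operatorname{dist}(F(y)+v,M_0)\le\epsilon/2$.*

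*Proof.* As a section of a disk bundle, $F:M\to\Omega$ is a homotopy equivalence. So is $u$, which is therefore onto. Given $x\in\Omega$, choose $y$ with $u(y)=\pi(x)$. Then $|x-F(y)|\le2\epsilon$. Hence $|v|\le2\epsilon$ on every disk.

Let $z=u(y)$, and let $\theta(y)$ be the least singular value of $\Pi_z^\perp$ on $N_y$. Within distance $20\epsilon$ of $z$ we have

$$\operatorname{dist}(x,M_0)=|\Pi_z^\perp(x-z)|+O(\epsilon^2),\qquad \nabla^2\operatorname{dist}(\cdot,M_0)^2=2\Pi_z^\perp+O(\epsilon). \tag{2.3}$$

Suppose that $\theta(y)\ge1/4$. By (2.3), the set $\{v\in N_y:|v|\le10\epsilon,\ F(y)+v\in\Omega\}$ is convex, so it equals $D_y$. There is $v_c\in N_y$ with $|v_c|\le4\epsilon$ and $\Pi_z^\perp(F(y)+v_c-z)=0$. The ball of radius $\epsilon/4$ about $v_c$ has the stated property.

If $\theta(y)=1/4$, let $e\in N_y$ be a unit vector attaining this value. Then $D_y$ contains $v_c\pm3\epsilon e$, although its diameter is at most $4\epsilon$. So $\theta$ never equals $1/4$.

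Now take $x\in M_0$ and $y=\lambda(x)$. If $\theta(y)<1/4$, then (2.3) gives a segment of length $6\epsilon$, centered at $x$, in $\Omega\cap(F(y)+N_y)$. This is again impossible. By connectedness, $\theta>1/4$ on $M$.

Finally, $\theta(y)$ is also the least singular value of $\Pi_z$ on the tangent plane of $F(M)$, and $d\pi=\Pi_z+O(\epsilon)$ at $F(y)$. This gives the bounds on $du$. A covering that is a homotopy equivalence is a diffeomorphism. ∎

Define a measure on $M$ by $\nu(U)=\epsilon^{2-n}\operatorname{vol}(\lambda^{-1}(U))$. Its total mass is at most $C$.

LEMMA 2.2. *We have $d\mathrm{vol}_h\le C\,d\nu$. Moreover, for $f\ge0$ on $M$,*

$$\epsilon^{2-n}\int_\Omega f\,\|(I-S_v)^{-1}\|\,dx\le C\int_Mf\,d\nu .$$

*Proof.* In dimension two,

$$4\det(I-S_{v/2})=\det\big(I+(I-S_v)\big)\ge1+\operatorname{tr}(I-S_v).$$

Since $\frac12D_y\subset D_y$, it follows that

$$\int_{D_y}\big(1+\operatorname{tr}(I-S_v)\big)dv\le2^n\int_{D_y}\det(I-S_v)\,dv.$$

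Now use $\operatorname{vol}(D_y)\ge c\epsilon^{n-2}$ and $\|(I-S_v)^{-1}\|\det(I-S_v)\le\operatorname{tr}(I-S_v)$. ∎

## 3. Necessary conditions for a local minimum

In this section $p$ is admissible, $g$ and $k$ are arbitrary, and $F$ is a regular local minimum. We use only that (2.1) vanishes and that (2.2) is nonnegative.

**3.1. Dilatation and energy.** Let $s_1\ge s_2>0$ be the singular values of $dF$ with respect to $g$. Put

$$J=s_1s_2,\qquad K=s_1/s_2,\qquad \delta=\epsilon^2/k .$$

PROPOSITION 3.1. *We have $K\le C/\delta$ on $M$. For smooth $V,X:M\to\mathbb R^n$ with $X(y)\in T_{u(y)}M_0$,*

$$\Big|\int_M\langle dF,dV\rangle_g\,d\mathrm{vol}_g\Big|\le C\frac\delta\epsilon\int_M|V|\,d\nu, \tag{3.1}$$

$$\Big|\int_M\langle dF,dX\rangle_g\,d\mathrm{vol}_g\Big|\le C\delta\int_M(|X|+|dX|_h)\,d\nu. \tag{3.2}$$

*In particular,*

$$E_h[F]\le C\delta/\epsilon,\qquad c\epsilon\le\delta\le C. \tag{3.3}$$

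*Proof.* Insert $j^{-1}\chi\sin(jf)e$ and $j^{-1}\chi\cos(jf)e$ in (2.2), where $\chi,f\in C^\infty(M)$ and $e$ runs over an orthonormal basis of $\mathbb R^n$. Add the results and let $j\to\infty$. Since $\chi$ is arbitrary, at every point

$$nk|df|_g^2\ge J|df|_h^2\int_{D_y}|v|^2L(v)\,p\,dv,\qquad L(v)=1-\langle S_ve',e'\rangle,$$

where $e'$ is an $h$-unit vector in the kernel of $df$.

The function $L$ is affine and positive on $D_y$. Let $v_c$ be the center of the ball in Lemma 2.1. Positivity on that ball gives $|\nabla L|\le4L(v_c)/\epsilon$, whence $1=L(0)\le9L(v_c)$. Thus $L\ge1/9$ on half of the ball, and the integral is at least $c\epsilon^2$. Choosing $df$ with $|df|_h=|df|_g/s_2$ gives $k\ge c\epsilon^2K$.

Inequality (3.1) follows from (2.1) and $|v|\le2\epsilon$.

For (3.2), put $\tilde X(x)=\Pi_{\pi(x)}X(\lambda(x))$. This field is tangent to $\partial\Omega$, and $|\tilde X-X|\le C\epsilon|X|$. Since $v=\nabla(|v|^2/2)$, the divergence theorem gives

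$$\int_\Omega\langle v,X\rangle p\,dx=-\frac12\int_\Omega|v|^2\operatorname{div}(p\tilde X)\,dx+O\Big(\epsilon^2\int_M|X|\,d\nu\Big).$$

Admissibility gives $|\operatorname{div}(p\tilde X)|\le C\epsilon^{2-n}\big(|X|+|dX|_h\|(I-S_v)^{-1}\|\big)$. Lemma 2.2 and (2.1) now yield (3.2).

For (3.3), take $V=F$ in (3.1), and use $E_h[F]\ge\operatorname{area}F(M)\ge c$ and $K\ge1$. ∎

THEOREM 3.2. *If $F$ is homotopic to $F_0$ in $\Omega$, then $Q(g)\le C\epsilon^{-1/2}$.*

*Proof.* The dilatation of $u$ is at most $10K$, so $Q(g)\le C/\delta$.

Let $\mathrm{Ext}_g$ and $\mathrm{Ext}_0$ denote extremal length on $(M,g)$ and $M_0$. Kerckhoff's formula [10] states that $Q(g)=\sup_\Gamma \mathrm{Ext}_0(\Gamma)/\mathrm{Ext}_g(\Gamma)$, the supremum being over nontrivial simple classes. On the fixed surface $M_0$ we have $\mathrm{Ext}_0(\Gamma)\le C\ell_0(\Gamma)^2$. Indeed, $\mathrm{Ext}_0^{1/2}$ and length in a metric of constant curvature extend to positive, continuous, homogeneous functions of measured foliations, whose projective space is compact.

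Testing extremal length with the conformal metric $|du|_g^2\,g$ gives $\ell_0(\Gamma)^2\le2E_h[u]\,\mathrm{Ext}_g(\Gamma)$. Hence $Q(g)\le CE_h[F]\le C\delta/\epsilon$. Multiply the two bounds. ∎

**3.2. Long annuli.** A closed geodesic is *nondegenerate* if it has no nonzero periodic normal Jacobi field. An annulus has modulus $a$ if it is conformal to $\{0<\operatorname{Im}z<a\}/\mathbb Z$. Our main result is the following.

THEOREM 3.3. *Let $\Gamma$ be a nontrivial free homotopy class of $M_0$ in which every closed geodesic is nondegenerate. There is $C=C(M_0,\Lambda,\Gamma)$ such that the following holds for $\epsilon\le1/C$, every admissible $p$, and all $g$ and $k$. If $F$ is a regular local minimum, then every embedded annulus of $(M,g)$ whose core is carried into $\Gamma$ by $\pi\circ F$ has modulus at most $C\log(1/\epsilon)$.*

*If the geodesic flow of $M_0$ is Anosov, one constant $C$ serves for all nontrivial $\Gamma$.*

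We give two applications before the proof.

*Example 3.4 (generic surfaces).* Suppose that $\Gamma$ is simple and satisfies the hypothesis. For generic surfaces in $\mathbb R^3$ all closed geodesics are nondegenerate [21], so any nontrivial simple class will do.

Identify $M$ with $M_0$ by $F_0$, and fix an annulus with core in $\Gamma$ and conformal coordinate $x+iy$ as above. Multiply the $dy^2$ term of the induced metric by $(1+(T-1)\chi(y))^2$, where $T\ge1$ and $0\le\chi\le1$ is a fixed nonzero bump function. The resulting template has $Q(g)\le T$, and the annulus now has modulus at least $cT$. Once $T\ge C\log(1/\epsilon)$, no regular local minimum is homotopic to $F_0$.

*Example 3.5 (Anosov surfaces).* These include all negatively curved surfaces, and they also occur in $\mathbb R^3$ [1]. For such an $M_0$ and any template with $a(g)>C\log(1/\epsilon)$, the functional $E$ has no regular local minimum at all. This holds for every $k>0$, even when $p$ is uniform on $\Omega$.

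The proof uses two further objects. The first is the Hopf differential $\Phi=4(F_z\cdot F_z)\,dz^2$. It is holomorphic, because $F:M\to F(M)$ is harmonic [15, Theorem 4.2], and $|\Phi|_g=s_1^2-s_2^2$. In a *natural coordinate* $w=\xi+i\eta$, that is, one with $\Phi=dw^2$, put $s=|F_\eta|$. Then

$$h=d\xi^2+s^2|dw|^2,\qquad d\mathrm{vol}_h=s\sqrt{1+s^2}\,d\xi\,d\eta,\qquad s\ge c\delta\ge c\epsilon. \tag{3.4}$$

The inequalities follow from $K=\sqrt{1+s^2}/s$ and Proposition 3.1.

The second is signed area. Fix a loop in $\Gamma$. For any loop $\sigma\in\Gamma$, let $\alpha(\sigma)$ be the signed area of a homotopy in $M_0$ from the fixed loop to $\sigma$. It is well defined in the circle $\mathbb R/\operatorname{area}(M_0)\mathbb Z$.

Let $\mathcal A$ be the set of values of $\alpha$ on closed geodesics in $\Gamma$ of length at most $20\ell_0(\Gamma)$. These geodesics form a compact set and are isolated up to reparametrization, so $\mathcal A$ is finite. In the Anosov case each nontrivial class contains exactly one closed geodesic [12], and $\mathcal A$ is a point.

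*Proof of Theorem 3.3.* Write the annulus as $\{0<\operatorname{Im}z<a\}/\mathbb Z$. We may assume that $a\ge C_1\log(1/\epsilon)$ with $C_1$ large. Every horizontal circle has $h$-length at least $c$, so $E_h[F]\ge ca$. By (3.3),

$$\delta\ge ca\epsilon. \tag{3.5}$$

*Step 1. A long flat cylinder.* Write $\Phi=\varphi\,dz^2$, and let $\varphi_0$ be the constant term in the Fourier series of $\varphi$. Since $\int|\varphi|\le2E_h[F]\le C/\epsilon$, estimating the other Fourier coefficients near the two ends gives

$$|\varphi-\varphi_0|\le C\epsilon^{-1}e^{-\pi a/2}\le\epsilon\qquad\text{for } a/4\le\operatorname{Im}z\le3a/4 .$$

With respect to $|dz|^2$ we have $s_1^2\le|\varphi|+J$. Integration over this middle half gives $ca\le(|\varphi_0|+\epsilon)a+C$. Hence $|\varphi_0|\ge c$.

It follows that $\sqrt\varphi=\sqrt{\varphi_0}\,(1+O(\epsilon))$ is single valued there. Its primitive $w$ satisfies $w(z+1)=w(z)+\tau$ with $|\tau|\ge c$. The map $w/\tau$ has derivative $1+O(\epsilon)$ on a convex strip and commutes with unit translation. It is therefore injective, and its image contains a horizontal strip of height $a/4$.

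Thus $M$ contains a straight cylinder for the flat metric $|dw|^2$, with period $\tau$ and height $N\ge ca$. Let $t\in(0,N)$ be its height function, and put $Z(t_0,b)=\{|t-t_0|\le b\}$. Let $\alpha(t)$ be the value of $\alpha$ on the image under $u$ of the circle at height $t$.

*Step 2. Rings of small mass.* In Section 3.3 we prove the following assertion. If $Z(t_0,6)$ lies in the cylinder and $m=\nu(Z(t_0,6))\le c$, then

$$\operatorname{dist}(\alpha(t_1),\mathcal A)\le Cm\qquad\text{for some } t_1\in[t_0-1,t_0+1]. \tag{3.6}$$

*Step 3. Counting the rings.* For $1\le i\le N/14-1$, let $a_i$ be the area of $u(Z(14i,7))$. By (3.4), $a_i\ge c\epsilon$. We claim that

$$\nu(Z(14i,6))\le Ca_i. \tag{3.7}$$

If $\lambda(x)\in Z(14i,6)$, then Lemma 2.1 places $u^{-1}(\pi(x))$ within $h$-distance $C\epsilon$ of $\lambda(x)$. A path from $\lambda(x)$ that leaves $Z(14i,7)$ has $h$-length at least $c\delta$, and this exceeds $C\epsilon$ by (3.5). So $\pi(x)\in u(Z(14i,7))$, which proves (3.7).

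Since $u$ is a diffeomorphism, $\alpha(t)$ moves monotonically and at most once around its circle. The arcs $I_i=\alpha([14i-7,14i+7])$ have lengths $a_i$ and disjoint interiors. As $\sum a_i\le\operatorname{area}(M_0)$, Step 2 applies to all but $C$ of the indices. For each of these, every point of $I_i$ lies within $Ca_i$ of $\mathcal A$, and so

$$\int_{I_i}\frac{d\alpha}{\epsilon+\operatorname{dist}(\alpha,\mathcal A)}\ge c .$$

The integral over the whole circle is at most $C\log(1/\epsilon)$. Therefore $a\le CN\le C\log(1/\epsilon)$.

The class $\Gamma$ affects the constants only through the size of $\mathcal A$ and through Lemma 3.7 below. Both are uniform in the Anosov case. ∎

**3.3. Approximation by geodesics.** We now prove (3.6) by means of two lemmas. It is essential that their errors are linear in the mass and in the total curvature.

LEMMA 3.6. *Let $U=[-4,4]^2$ be a square in a natural coordinate, possibly only immersed in $M$. Let $m=\nu(U)$, counted with multiplicity. There is a unit speed geodesic $\gamma$ of $M_0$ such that*

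$$\int_{[-3,3]^2}|u(\xi,\eta)-\gamma(\xi)|\,d\xi\,d\eta\le Cm .$$

*Proof.* We may assume that $m\le1$. Unmarked norms and integrals refer to $|dw|^2$. Proposition 3.1 applies to fields compactly supported in the interior of $U$, since we may transfer them to $M$ by summing over preimages. We have $|dF|^2=1+2s^2$, so (3.4) and Lemma 2.2 give

$$\int_U(s+s^2+\epsilon|dF|^2)\le Cm. \tag{3.8}$$

Fix $\chi\in C_c^\infty(-4,4)$ with $\chi\ge0$ and $\int\chi=1$, equal to a positive constant on $[-3,3]$. Put $\omega=\chi(\xi)\chi(\eta)$, and write $\bar f(\xi)=\int f\chi(\eta)\,d\eta$.

*Step 1. The speed.* Let $r=F-u$. Then $|r|\le\epsilon$, and

$$\Pi_u^\perp dr=\Pi_u^\perp dF,\qquad \Pi_u\,dr=-S^0_r\,du=O(\epsilon|dF|).$$

Hence $\langle dF,dr\rangle=|\Pi_u^\perp dF|^2+O(\epsilon|dF|^2)$. Taking $V=\omega r$ in (3.1) gives $\int\omega|\Pi_u^\perp dF|^2\le Cm$. Since $|u_\xi|^2=1+s^2-|\Pi_u^\perp F_\xi|^2+O(\epsilon|dF|^2)$, we obtain

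$$\int_U\omega\,\big||u_\xi|^2-1\big|\le Cm. \tag{3.9}$$

*Step 2. The equation for $u$.* Let $\psi$ be a smooth $\mathbb R^n$-valued function, compactly supported in the interior of $U$, with

$$|\psi|\le C,\qquad|d\psi|\le C|dF|,\qquad\delta|d\psi|_h\le C. \tag{3.10}$$

Put $Y=\Pi_u\psi$ and $X=Y-S^0_rY$. For either coordinate derivative $\partial$,

$$\langle\partial r,\partial Y\rangle=\langle\partial r,B(\partial u,Y)\rangle+O(\epsilon|dF|^2),$$

$$\langle\partial F,\partial(S^0_rY)\rangle=\langle\partial r,B(\partial u,Y)\rangle+O(\epsilon|dF|^2).$$

The main terms cancel, so $\langle dF,dX\rangle=\langle du,dY\rangle+O(\epsilon|dF|^2)$. Also $\delta(|X|+|dX|_h)\le C$. Thus (3.2) and (3.8) give

$$\Big|\int_U\langle du,d\psi\rangle+\langle B(u_\xi,u_\xi)+B(u_\eta,u_\eta),\psi\rangle\Big|\le Cm. \tag{3.11}$$

*Step 3. Averaging in $\eta$.* Define a curve $\beta(\xi)$ in $\mathbb R^n$ by

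$$\beta(0)=\bar u(0),\qquad \beta'=\overline{u_\xi/\sqrt{1+s^2}} .$$

Then $|\beta'|\le2$ and $|\bar u'-\beta'|\le2\bar s$. Since $|u_\eta|\le2s$, it follows that

$$\int_{-4}^4|\bar u'-\beta'|+\int_U|u-\beta|\le Cm. \tag{3.12}$$

As $u-\beta$ is bounded, we also have $\int_U|dF|^2|u-\beta|\le Cm$.

The function $\psi=\omega(u-\beta)$ satisfies (3.10). Indeed, $|du|_h\le C$, and by (3.4) a one-form of bounded flat norm has $h$-norm at most $C/\delta$. So (3.11) gives $\int\omega\langle u_\xi,u_\xi-\beta'\rangle=O(m)$. Integrating first in $\eta$ and using (3.12), we also get $\int\omega\langle\beta',u_\xi-\beta'\rangle=O(m)$. Therefore

$$\int_U\omega|u_\xi-\beta'|^2\le Cm. \tag{3.13}$$

Extend $B_z$ and $\Pi_z^\perp$ to smooth, compactly supported functions of $z\in\mathbb R^n$, with values in the symmetric bilinear and linear maps on $\mathbb R^n$. Let $P(z,q)$ be any of $B_z(q,q)$, $\Pi_z^\perp q$ and $|q|^2$. Then

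$$\int_{-3}^3\big|\overline{P(u,u_\xi)}-P(\beta,\beta')\big|\,d\xi\le Cm. \tag{3.14}$$

To see this, first replace $u$ by $\beta$, at a cost of $C|dF|^2|u-\beta|$. Then expand in $u_\xi-\beta'$. The average of the linear term is controlled by (3.12), and that of the quadratic term by (3.13).

*Step 4. The geodesic equation.* Take $\psi=\chi(\eta)\zeta(\xi)$ in (3.11), where $\zeta\in C_c^\infty((-3,3),\mathbb R^n)$ and $|\zeta'|\le1$. By (3.8), (3.12) and (3.14),

$$\Big|\int_{-3}^3\langle\beta',\zeta'\rangle+\langle B_\beta(\beta',\beta'),\zeta\rangle\Big|\le Cm .$$

By duality, some primitive $q$ of $B_\beta(\beta',\beta')$ satisfies $\int_{-3}^3|\beta'-q|\le Cm$. So $(\beta,q)$ is bounded, and it solves the system $\beta'=q$, $q'=B_\beta(q,q)$ up to an error of size $Cm$ in $L^1$.

By (3.9), (3.12) and (3.14), the function

$$\operatorname{dist}(\beta,M_0)+|\Pi_\beta^\perp\beta'|+\big||\beta'|^2-1\big|+|\beta'-q|$$

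has integral at most $Cm$ over $[-3,3]$. At some time, therefore, $(\beta,q)$ is within $Cm$ of a unit tangent vector of $M_0$. Let $\gamma$ be the geodesic with that initial condition. It solves the system exactly, so Gronwall's inequality gives $|\beta-\gamma|\le Cm$ on $[-3,3]$. Now use (3.12). ∎

LEMMA 3.7. *Let $\Gamma$ be as in Theorem 3.3. Let $\sigma\in\Gamma$ be a smooth immersed closed curve with geodesic curvature $|\kappa|\le c$. Unless the flow is Anosov, assume that its length is at most $10\ell_0(\Gamma)$. Then*

$$\operatorname{dist}(\alpha(\sigma),\mathcal A)\le C\int_\sigma|\kappa| .$$

*In the Anosov case the constants do not depend on $\Gamma$.*

*Proof.* If $c$ is small, $\sigma$ is the normal graph of a periodic function $f$ over one of the geodesics defining $\mathcal A$, with $\|f\|_{C^1}$ as small as we wish. For bounded length this follows from the Arzelà–Ascoli theorem. In the Anosov case it follows from the shadowing of periodic pseudo-orbits by closed orbits [9, Section 18.1].

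In Fermi coordinates,

$$|f''+R_0f|\le2|\kappa|+C(f^2+f'^2).$$

We also have, with norms taken over one period,

$$\|f\|_{L^1}+\|f'\|_{L^1}\le C\|f''+R_0f\|_{L^1}.$$

For finitely many geodesics this follows from nondegeneracy. In the Anosov case, the stable and unstable Jacobi fields give a Green function that decays exponentially, together with its derivative, uniformly over all geodesics.

Absorbing the quadratic terms gives $\|f\|_{L^1}\le C\int|\kappa|$. The signed area between $\sigma$ and the geodesic is at most $2\|f\|_{L^1}$ in absolute value. ∎

*Proof of (3.6).* Replacing $w$ by $-w$ if necessary, assume that $\ell=\operatorname{Re}\tau\ge0$.

We first bound $\ell$. Some circle in $Z(t_0,1)$ has $\oint s\,|dw|\le Cm$. By (3.4), its image under $u$ has length at most $2\ell+Cm$. This image is noncontractible, so $\ell\ge c$ when $m$ is small.

On the other hand, a closed curve transverse to the foliation $|\operatorname{Re}\sqrt\Phi|$ minimizes $\int|\operatorname{Re}\sqrt\Phi|$ in its free homotopy class [22, Section 24]. By (3.4), this integral is at most the $h$-length. Lemma 2.1 then gives $\ell\le5\ell_0(\Gamma)$.

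Next we construct a nearly geodesic closed curve. On the universal cover of the cylinder, take points $w_j=w_0+j\tau/L$ on the line $t=t_0$, where $L=\lceil|\tau|\rceil$. Their spacing lies in $[c,1]$. Let $\xi_j=\operatorname{Re}w_j$, and let $m_j$ be the $\nu$-measure of the square of side $8$ centered at $w_j$. These squares lie over $Z(t_0,6)$ and have bounded overlap, so $\sum_{j=1}^Lm_j\le Cm$. Since $\ell\ge c$, the $\ell$-periodic function $\tilde m(\xi)=\sum_{|\xi_j-\xi|\le4}m_j$ satisfies

$$\sup\tilde m+\int_0^\ell\tilde m\le Cm. \tag{3.15}$$

Lemma 3.6 gives a geodesic $\gamma_j(\xi)$ for each square. We choose these so that $\gamma_{j+L}(\xi+\ell)=\gamma_j(\xi)$. Because consecutive squares overlap,

$$\int_{|\xi-\xi_j|\le2}|\gamma_j-\gamma_{j+1}|\le C(m_j+m_{j+1}).$$

The difference $f$ of two unit speed geodesics obeys $|f''|\le C(|f|+|f'|)$. By Gronwall's inequality and Taylor's formula, the same bound therefore holds for the $C^2$ norm of $\gamma_j-\gamma_{j+1}$ on $|\xi-\xi_j|\le4$. Summing over consecutive indices, all the $\gamma_j$ with $|\xi_j-\xi|\le4$ have two-jets at $\xi$ within $C\tilde m(\xi)$ of each other.

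With $\chi$ as in Lemma 3.6, define the $\ell$-periodic curve

$$\sigma(\xi)=\pi\bigg(\frac{\sum_j\chi(\xi-\xi_j)\gamma_j(\xi)}{\sum_j\chi(\xi-\xi_j)}\bigg).$$

The $\xi_j$ are equally spaced with gaps at most $1$, so the absolute values of the normalized weights and of their first two derivatives have bounded sums. Hence the two-jet of $\sigma$ at $\xi$ is within $C\tilde m(\xi)$ of those just mentioned. By (3.15), $\sigma$ has length at most $2\ell$, and $\sup|\kappa|+\int_\sigma|\kappa|\le Cm$.

Finally we compare $\sigma$ with a circle. For $w$ over $Z(t_0,1)$, put $e(w)=|u(w)-\gamma_j(\xi)|$, where $w_j$ is nearest to $w$. By Lemma 3.6, there is a height $t_1\in[t_0-1,t_0+1]$ at which $\oint(e+s)|dw|\le Cm$.

Parametrize this circle by $\xi\in\mathbb R/\ell\mathbb Z$, and let $b=|u-\sigma|$ on it. Then

$$b\le e+C\tilde m,\qquad \oint b\,d\xi\le Cm,\qquad |du|+|d\sigma|\le C(d\xi+s|dw|).$$

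Every $\xi$-interval of length $\sqrt m$ contains a point where $b\le C\sqrt m$, and so $\sup b\le C\sqrt m$. The two curves are therefore joined by a homotopy of short geodesic segments. Its area is at most

$$C\oint b\,(d\xi+s|dw|)\le Cm .$$

Thus $\sigma\in\Gamma$, and $\alpha(t_1)$ is within $Cm$ of $\alpha(\sigma)$. Lemma 3.7 completes the proof. ∎

## 4. Construction of local minima

In this section we show that the orders in Theorems 3.2 and 3.3 cannot be lowered.

**4.1. Statements and examples.** Fix a smooth radial function $\rho_0\ge0$ on $\mathbb R^{n-2}$, supported in the unit ball and positive on the closed ball of radius $1/2$. For $z\in M_0$ and $v$ normal at $z$, let $p_0(z+v)=c_0\epsilon^{2-n}\rho_0(v/\epsilon)$, normalized to have mass one. This is a radial density in the sense of [15]. Here $\Lambda$ is taken large in terms of $M_0$ and $\rho_0$.

THEOREM 4.1. *If $Q(g)\le c\log(1/\epsilon)$, there are $k>0$ and an admissible density $p$ with $|p-p_0|\le\sqrt\epsilon\,p_0$ for which $E$ has a regular local minimum homotopic to $F_0$.*

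For a diffeomorphism $u:(M,g)\to M_0$ with Jacobian $J$, let $K_*$ be its maximal dilatation. Let $A=J^{-1}du\,du^*$. This is a symmetric endomorphism of $TM_0$ with eigenvalues $K^{\pm1}$.

PROPOSITION 4.2. *Let $u$ be a harmonic diffeomorphism with*

$$\Theta:=\epsilon K_*\big(K_*+\max|\nabla A|\big)\le c .$$

*Then $u$ is a regular local minimum of $E$ for some $k>0$ and some admissible $p$ with $|p-p_0|\le C\Theta p_0$.*

We first draw two consequences.

*Example 4.3 (tori of revolution).* Write the metric of $M_0\subset\mathbb R^3$ as $dt^2+f(t)^2d\theta^2$. For $T\ge1$, let

$$g=\frac{dt^2}{f^2+T^2}+d\theta^2 .$$

The identity has Hopf differential $T^2dz^2$ in the flat coordinate $z$, so it is harmonic. Its dilatation is $\sqrt{1+T^2/f^2}$, and $K_*+\max|\nabla A|\le CT$. Proposition 4.2 applies with $T=c\epsilon^{-1/2}$.

The annulus $0<\theta<2\pi$ has modulus at least $cT$, and hence $Q(g)\ge cT$. So Theorem 3.2 is sharp. The meridians are degenerate geodesics, so the example also shows that nondegeneracy cannot be omitted from Theorem 3.3.

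*Example 4.4 (Anosov surfaces again).* Here the genus is at least two. Let $l$ be the systole of the hyperbolic metric conformal to $g$. The collar lemma gives $a(g)\ge c/l$.

Choose a pants decomposition of bounded lengths that contains all curves shorter than a small fixed $l_1$. Raise the Fenchel–Nielsen lengths of those curves to $l_1$. The new surface lies in a fixed compact part of moduli space. By Minsky's product region theorem [18, Theorem 6.1], this change has Teichmüller length at most $\frac12\log(1/l)+C$. Hence some diffeomorphism $(M,g)\to M_0$ has dilatation at most $Ca(g)$.

Take this diffeomorphism as $F_0$ in Theorem 4.1. Together with Example 3.5, we obtain for all templates:

(i) if $a(g)\le c\log(1/\epsilon)$, a regular local minimum exists for some admissible $p$ and some $k$;

(ii) if $a(g)>C\log(1/\epsilon)$, none exists for any admissible $p$ and any $k$.

**4.2. Proofs.** The control of reparametrizations below follows the use of the Reich–Strebel inequality for harmonic maps in [14, 19].

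*Proof of Proposition 4.2.* Identify $M$ with $M_0$ by $u$, so that $F=u$ is the inclusion. Then $E_h[G]=\frac12\int\langle A\,dG,dG\rangle\,d\mathrm{vol}_h$ for every map $G$, and harmonicity means that $\operatorname{div}A=0$. Put $H=\operatorname{tr}B$ and $H_A=\operatorname{tr}B(A\cdot,\cdot)$. By (2.1), $F$ is critical exactly when

$$\int_{D_z}v\det(I-S_v)\,p\,dv=-kH_A\qquad\text{for all } z. \tag{4.1}$$

*Step 1. The density.* For a normal field $b$ and a constant $C_0\ge1$, set

$$p(z+v)=c_1\epsilon^{2-n}\rho_0(v/\epsilon)\big(1+\langle b(z),v/\epsilon\rangle\big),\qquad k=c_1C_0K_*\epsilon^2,$$

where $c_1$ normalizes $p$. Write $\int y\otimes y\,\rho_0\,dy=\sigma^2I$, and let

$$\Sigma=\int y\otimes y\,(1+\epsilon^2\det S_y)\rho_0(y)\,dy=\sigma^2I+O(\epsilon^2).$$

Odd moments of $\rho_0$ vanish, so (4.1) reduces to

$$\Sigma b=\epsilon\sigma^2H-C_0\epsilon K_*H_A .$$

We define $b$ by this equation. Then $|b|+|\nabla b|\le CC_0\Theta$, which is at most $1/2$ for small $\Theta$. It follows that $c\le c_1\le C$, that $p$ is admissible, and that $|p-p_0|\le CC_0\Theta p_0$.

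*Step 2. Normal variations.* For normal $V$, expression (2.2) is at least

$$\int_M\big(c|V|^2+(k/K_*-C\epsilon^2)|dV|_h^2\big)\,d\mathrm{vol}_h .$$

The constants here do not depend on $C_0$ as long as $|b|\le1/2$. Fix $C_0$ so that $k/K_*-C\epsilon^2\ge4\epsilon^2$.

After integration over the disks, (2.2) is a quadratic form in $(V,dV)$ whose coefficients depend continuously on the two-jet of the embedding. Taylor's formula along $F+tV$ therefore gives

$$E[F+V]-E[F]\ge\int_M\big(c|V|^2+\epsilon^2|dV|_h^2\big)\,d\mathrm{vol}_h \tag{4.2}$$

for all normal $V$ in a $C^2$ neighborhood of zero. This neighborhood may depend on $g$ and $\epsilon$.

*Step 3. Reparametrizations.* Every map $C^2$-close to $F$ has the form $G\circ f$, where $G=F+V$ with $V$ normal and $C^2$-small, and $f$ is a diffeomorphism close to the identity. The term $E_d$ does not depend on $f$.

Let $\mu$ be the Beltrami coefficient of $f^{-1}$ on $(M,g)$; we may assume that $|\mu|\le1/2$. Let $\varphi\,dz^2$ and $\varphi_G\,dz^2$ be the Hopf differentials of $F$ and $G$. A change of variables gives, in conformal coordinates,

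$$E_h[G\circ f]-E_h[G]=\int\frac{|\mu|^2|dG|^2-\operatorname{Re}(\mu\varphi_G)}{1-|\mu|^2}.$$

Since $\varphi$ is holomorphic and $f^{-1}$ is homotopic to the identity, the Reich–Strebel inequality [3] states that

$$\operatorname{Re}\int\frac{\mu\varphi}{1-|\mu|^2}\le\int\frac{|\mu|^2|\varphi|}{1-|\mu|^2}.$$

Now $|dF|^2-|\varphi|=2s_2^2$, so $|dG|^2-|\varphi|\ge s_2^2$ for small $V$. As $V$ is normal, $|\varphi_G-\varphi|\le Cs_1^2(|V|+|dV|_h^2)$. Completing the square in $|\mu|$ gives

$$E_h[G\circ f]-E_h[G]\ge-\int\frac{|\varphi_G-\varphi|^2}{3s_2^2}\ge-CK_*^3\int_M\big(|V|^2+|dV|_h^4\big)\,d\mathrm{vol}_h .$$

Finally, $kK_*^3\le C\Theta^2$. So $k$ times this loss is absorbed by (4.2) when $\Theta\le c$ and $|dV|_h\le\epsilon$. ∎

*Proof of Theorem 4.1.* By Jost and Schoen [8], there is a harmonic diffeomorphism $u$ homotopic to $F_0$ that has least energy among such diffeomorphisms. In particular, $E_h[u]\le Q(g)\operatorname{area}(M_0)$. Lemma 4.5 below gives $\Theta\le\epsilon e^{CQ(g)}\le\epsilon^{2/3}$, and Proposition 4.2 applies. ∎

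It remains to estimate $u$. The conformal change of metric in the proof is borrowed from Wan [23].

LEMMA 4.5. *If $u:(M,g)\to M_0$ is a harmonic diffeomorphism with $E_h[u]\le Q\operatorname{area}(M_0)$, then $K_*+\max|\nabla A|\le e^{CQ}$.*

*Proof.* Put $\mathcal H=(s_1+s_2)^2/4$ and $\mathcal L=(s_1-s_2)^2/4$, so that $J=\mathcal H-\mathcal L$. Let $R_g$ be the Gauss curvature of $g$, and let $\Delta=\operatorname{div}\nabla$. The Bochner formulas [20] read

$$\Delta\log\mathcal H=2R_g-2R_0J,\qquad\Delta\log\mathcal L=2R_g+2R_0J\quad(\text{where }\mathcal L>0).$$

Replace $g$ by $\mathcal Hg$, which changes neither $K_*$ nor $A$. Then $\mathcal H=1$, $s_1\le2$ and $0<J\le1$. The curvature $R_g=R_0J$ is bounded, and the area of $g$ is at most $CQ$.

We claim that the injectivity radius $i$ is at least $c$. If it is small, Klingenberg's lemma gives a simple closed geodesic of length $2i$. Its image bounds a disk $D\subset M_0$ of area at most $Ci^2$. The Gauss–Bonnet theorem on $u^{-1}(D)$ gives $2\pi=\int_DR_0\le Ci^2$, which proves the claim. Together with the area bound, it shows that the diameter is at most $CQ$.

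The second Bochner formula gives $\Delta\mathcal L\ge-CJ$ where $\mathcal L>0$. This also holds at zeros of $\mathcal L$, since they are minima. Hence the positive function $J=1-\mathcal L$ satisfies $\Delta J\le CJ$.

The weak Harnack inequality [4, Theorem 8.18] now gives $\int_{B_{2r}}J\le C\inf_{B_r}J$ on concentric balls, for a fixed small $r$. Since $\int_MJ=\operatorname{area}(M_0)$, the left side is at least $c/Q$ for some ball. A chain of at most $CQ$ balls then yields $\min J\ge e^{-CQ}$.

Thus $K=s_1^2/J\le e^{CQ}$. In harmonic coordinates of uniform size [7], elliptic estimates for $\Delta u=\operatorname{tr}B(du,du)$ give $|\nabla du|\le C$. Since $s_2\ge J/2$, the derivative of $A$ on $M_0$ is at most $CJ^{-3}\le e^{CQ}$. ∎

## 5. Conclusions

For surfaces of positive genus, the existence question of [15] has a negative answer in general, even for uniform noise in a thin tube and with a free choice of the spring constant. When some nontrivial simple class has only nondegenerate closed geodesics, templates that fail for every admissible density, in the homotopy class of $F_0$, first appear at Teichmüller distance $\frac12\log\log(1/\epsilon)+O(1)$ from $M_0$ (Example 3.4 and Theorem 4.1). For Anosov surfaces, Example 4.4 sorts all templates by their longest annulus, up to a constant factor in the threshold.

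Three questions are not settled here. First, the density in Theorem 4.1 depends on the template, and we have not proved the same range for the fixed density $p_0$. Second, the bound on the tangential derivatives of $p$ is used only in (3.2), and we do not know whether Theorem 3.3 needs it. Third, in the Anosov case one would like the best constant in front of $\log(1/\epsilon)$. We expect it to be governed by the Lyapunov exponents of simple closed geodesics.
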